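\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\br}{{\tt br}}
\newcommand{\ex}{{\tt ex}}
\newcommand{\load}{{\tt load}}
\newcommand{\cov}{{\tt cov}}
\newcommand{\err}{{\tt err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cY}{{\cal Y}}

\title{MCMC counting of colourings on graphs of unbounded degree:\\ a sharp threshold for the branching factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The $k$-colourings of a graph can be counted approximately once $k$ is slightly larger than the maximum degree. On $G(n,d/n)$ the maximum degree may be replaced by $d$, the rate at which paths multiply. We determine what remains of this principle on {\em arbitrary} graphs.

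The {\em branching factor} of a graph is the growth rate of its non-backtracking walks. For graphs of branching factor at most $d$, with no assumption on degrees, girth or randomness, we establish a computational threshold at
\[
k=(1+o_d(1))\,\frac{d^2}{4\ln d}.
\]
Above it, the number of $k$-colourings has a fully polynomial randomised approximation scheme. Below it, approximation is NP-hard, even within an exponential factor. The threshold is thus nearly quadratic in $d$, and it lies a factor of at least two inside the region where trees of this growth rate can have several Gibbs measures.

A weighting of paths allows us to partition the graph into blocks of bounded size. We run Glauber dynamics on the patterns of equal colours inside the blocks, and we sum out the colours themselves by an expansion over bridgeless subgraphs.
\end{abstract}

\section{Introduction}

\noindent{\em
Throughout, $G=(V,E)$ is a simple graph on $n$ vertices and $Z(G)$ is its number of proper $k$-colourings. A walk $v_0,\ldots,v_\ell$ is non-backtracking if $v_{i+1}\neq v_{i-1}$ for all $i$. If $G$ has $N_\ell$ such walks of length $\ell$, its {\em branching factor} is $\br(G)=\limsup_{\ell}N_\ell^{1/\ell}$. We write $\cG_d$ for the class of graphs with $\br(G)\leq d$.
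}\\

\noindent
The complexity of approximating $Z(G)$ is usually described through the maximum degree $\Delta$. Glauber dynamics mixes in polynomial time for $k\geq\Delta+2$, by a recent result of Mizgerd \cite{Miz}. For even $k<\Delta$ there is no fully polynomial randomised approximation scheme (FPRAS) unless NP${}={}$RP \cite{GSV}. When the degrees are very uneven, however, $\Delta$ says little about the graph.

The standard example is $G(n,d/n)$, where $\Delta$ is unbounded. Following \cite{DFFV,MS}, Efthymiou \cite{Eft} proved that $k\geq\frac{11}{2}d$ colours suffice there. His method assigns weights to paths and uses the weights to enclose the high degree vertices in blocks. The bound was later lowered to about $1.763d$ \cite{EHSV}, then to $(1+o(1))d$ \cite{LY,Sch}, and to $d/\ln d$ by Galanis and Zhang \cite{GZ}. See also \cite{Potts} for counting in the Potts antiferromagnet on $G(n,d/n)$.

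These results suggest that what matters is how fast paths multiply. For the hard-core model this is a theorem about all graphs. Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{SSSY} showed that the connective constant can take the place of $\Delta-1$ with no loss. For colourings we know of no comparable theorem. Yin and Zhang \cite{YZ} treat deterministic graphs, but they assume local sparsity together with a condition that penalises high degrees along paths. The spectral results of \cite{Hay,HVV} require $k$ to grow with $\Delta$. A bound on the average degree of every subgraph is not enough, since the problem is NP-hard on planar graphs for each fixed $k\geq4$ \cite{GuoZ}.

We settle the question for the branching factor. This parameter is the spectral radius of the non-backtracking matrix, so it is efficiently computable. It equals $\Delta-1$ on $\Delta$-regular graphs, and it is typically $d+o(1)$ on $G(n,d/n)$ for $d>1$ \cite{BLM}. It places no bound on the maximum degree.

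We prove that the threshold for approximating $Z(G)$ on $\cG_d$ is $d^2=(2+o(1))k\ln k$, equivalently $k=(1+o(1))d^2/(4\ln d)$. So a number of colours that depends only on $d$ always suffices. On the other hand, the bounds known for $G(n,d/n)$, which are much smaller than ours, cannot follow from path growth alone. In this respect colourings differ from independent sets. The threshold also differs from the uniqueness threshold on trees, see Remark \ref{rem:uniq}.

\paragraph{Notation}
Let $\cB$ be a partition of $V$ into {\em blocks}. For distinct $X,Y\in\cB$ let $r_{XY}$ be the number of edges between $X$ and $Y$. The {\em block graph} $\Gamma$ is the simple graph on $\cB$ in which $X,Y$ are adjacent when $r_{XY}>0$. We call its vertices {\em nodes}. The {\em excess} of a family $R\subseteq\cB$ is
\begin{equation}\label{eq:ex}
\ex(R)=\sum_{Y}\Big(\sum_{X\in R}r_{XY}-\min_{X\in R:\ r_{XY}>0}r_{XY}\Big),
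\end{equation}
where $Y$ runs over the blocks outside $R$ that have a neighbour in $R$.

\subsection{The Algorithm}

A {\em pattern} of a block $X$ is a partition of $X$ into independent sets. A proper colouring induces a pattern on each block, namely the partition into colour classes. For a vector of patterns $\pi=(\pi_X)_{X\in\cB}$, let $Z_\pi$ be the number of proper colourings that induce $\pi$. Then $\nu(\pi)=Z_\pi/Z(G)$ is a probability distribution.

\paragraph{Algorithm:} The input consists of $G$ and an accuracy $\err\in(0,1)$.
\medskip

\noindent
${\tt SetUp:}$ Compute a partition $\cB$ by repeatedly merging families of large excess.
\medskip

\noindent
${\tt Markov\;Chain:}$ The state is a vector of patterns. One transition is as follows.
\begin{itemize}
\item Pick a block $X$ uniformly at random.
\item Approximate $Z_\pi$ for each $\pi$ that agrees with the current state outside $X$.
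\item Move to one of these vectors, with probability proportional to the computed value.
\end{itemize}
${\tt Output:}$ Use the chain to find a vector $\pi^*$ and to estimate $\nu(\pi^*)$. Return the resulting estimate of $Z_{\pi^*}/\nu(\pi^*)$.
\medskip

Our main theorem says that this algorithm reaches the limit of tractability.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is $k_0$ such that the following holds for every fixed integer $k\geq k_0$ and real $d>0$.
\begin{description}
\item[tractable side:] Suppose $d^2\leq(2-\epsilon)k\ln k$. For every $G\in\cG_d$ the algorithm returns, with probability at least $3/4$, a number within a factor $1\pm\err$ of $Z(G)$. Its running time is polynomial in $n$ and $1/\err$.
\item[hard side:] Suppose $d^2\geq(2+\epsilon)k\ln k$. For some $c=c(k,\epsilon)>0$ it is NP-hard to approximate $Z(G)$ on $\cG_d$ within a factor $e^{cn}$. Also, unless NP${}={}$RP, no polynomial time algorithm samples $k$-colourings of graphs in $\cG_d$ within total variation distance $1/4$ of uniform.
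\end{description}
\end{theorem}

The degree of the polynomial depends on $k$ and $\epsilon$. The tractable side is a statement about counting. Fixing the colours of vertices breaks the symmetry on which our proof relies, and we do not obtain a sampler for the colourings themselves.

\subsection{Analysis of the algorithm}\label{sec:analysis}

The hard side is proved in Section \ref{sec:hard}. For the tractable side we set
\begin{equation}\label{eq:param}
\delta=\epsilon/5,\qquad K=\lceil 1+1/\delta\rceil,\qquad d^2=2(1-2\delta)k\ln k .
\end{equation}
This enlarges $d$, so we may assume the strict inequality $\br(G)<d$. We always take $k$ large in terms of $\epsilon$. The symbol $o(1)$ refers to $k\to\infty$ with $\epsilon$ fixed, and is uniform in the graph and the patterns. Constants $C_1,C_2,\ldots$ depend on $\epsilon$ only.

There are three things to establish: that suitable blocks exist, that a transition can be computed, and that the chain converges quickly. The first needs the following notion.

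\begin{definition}
A {\em weighting} of a graph gives numbers $a_{uv},a_{vu}>0$ to each edge $uv$ so that
\begin{equation}\label{eq:weighting}
\sum_{v}a_{uv}<1\ \ \text{for every $u$},\qquad
d^2\,a_{uv}a_{vu}\geq(1-a_{uv})(1-a_{vu})\ \ \text{for every edge $uv$}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:blocks}
In time $n^{O(K)}$ we can partition $V$ into blocks of size at most $K$ such that
\begin{enumerate}[label=(\alph*)]
\item $\ex(R)\leq(1-\delta)(|R|-1)\,k\ln k$ for every non-empty $R\subseteq\cB$;
\item the block graph $\Gamma$ has a weighting;
\item for each block $X$ there are at most $Kd^2$ blocks $Y$ with $r_{XY}\geq2$.
\end{enumerate}
\end{theorem}

\noindent
Section \ref{sec:blocks} contains the proof. The next two theorems refer to this partition and are proved in Section \ref{sec:conv}.

\begin{theorem}\label{thm:eval}
We have $Z_\pi>0$ for every $\pi$. Given $\zeta\in(0,1)$, we can compute $\ln Z_\pi$ within $\pm\zeta$ deterministically, in time polynomial in $n/\zeta$.
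\end{theorem}

\begin{theorem}\label{thm:mix}
Suppose the chain uses the exact values $Z_\pi$. From any initial state it is within total variation distance $\zeta$ of $\nu$ after $\lceil 2n\ln(n/\zeta)\rceil$ steps. The same holds for the conditional distribution when the patterns of some blocks are frozen and only the others are updated.
\end{theorem}

The tractable side of Theorem \ref{thm:main} now follows by the usual reduction \cite{JVV}. With $\zeta$ inverse polynomially small in Theorem \ref{thm:eval}, the simulated chain can be coupled to agree with the exact one throughout the computation, except with probability $1/10$. Go through the blocks in turn. For the current block $X$, draw samples conditional on the patterns frozen so far, and freeze the most frequent pattern $\pi^*_X$. A block has at most $K^K$ patterns. Hence, with polynomially many samples and failure probability at most $1/(10n)$, the conditional probability of $\pi_X^*$ is at least $K^{-K}/2$ and its empirical frequency has relative error at most $\err/(10n)$. The product of these frequencies estimates $\nu(\pi^*)$, and Theorem \ref{thm:eval} supplies $Z_{\pi^*}$.

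For many graphs the chain is not needed. The following is proved at the end of Section \ref{sec:blocks}.

\begin{corollary}\label{cor:det}
On the tractable side, suppose that no two vertices have more than $(k\ln k)/K$ common neighbours. Then $Z(G)$ has a deterministic fully polynomial approximation scheme.
\end{corollary}

\section{Approximate counting - Proof techniques}\label{sec:tech}

We first explain the location of the threshold. Suppose that two vertices have $t$ common neighbours, each of degree two. If the two vertices have the same colour, the number of ways to colour these neighbours is larger by a factor $(\frac{k-1}{k-2})^t\approx e^{t/k}$. Agreement has a priori probability $1/k$, so it becomes likely at $t\approx k\ln k$. The same scale appears in the chromatic roots of theta graphs \cite{BHSW}.

Now subdivide each edge of a $\Delta$-regular graph. The result has branching factor $\sqrt{\Delta-1}$, and its original vertices form a ferromagnetic Potts model. Giving all of them one colour gains about $e^{\Delta/(2k)}$ per vertex and loses a factor $k$ per vertex. The two effects balance at $\Delta\approx2k\ln k$. Beyond this point, ordered pieces can serve as gadgets in a reduction. Our main task is to show that no graph does better than this example.

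\begin{remark}\label{rem:uniq}
Consider the tree whose levels have alternately $t$ children and one child per vertex. Its growth rate is $\sqrt t$. Give colour $1$ to a distant even level. The odds $x$ of colour $1$ against any one other colour evolve, two levels at a time, by the increasing map
\[
x\mapsto\Big(1+\frac{(\theta-1)(x-1)}{x+\theta+k-2}\Big)^{t},\qquad\theta=\frac{k-1}{k-2}.
\]
If $t\geq(1+\epsilon)k\ln k$, this map preserves $[k^{1+\epsilon/2},\infty]$. So uniqueness already fails at squared growth rate $(1+\epsilon)k\ln k$, whereas the algorithm works up to $(2-\epsilon)k\ln k$.
\end{remark}

\paragraph{The weighting schema.}
As in \cite{Eft}, the blocks are controlled through weights of paths. We use the total weight of the walks that leave a vertex, where \cite{Eft} uses the heaviest path. Let $x_{uv}$ be the sum of $d^{-\text{length}}$ over all non-backtracking walks whose first step is from $u$ to $v$. It is finite because $\br(G)<d$. Put
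\[
\phi_u=1+\sum_{v}x_{uv},\qquad a_{uv}=x_{uv}/\phi_u .
\]
Removing the first step of a walk gives $d\,x_{uv}=\phi_v-x_{vu}$, so $1-a_{vu}=d\,x_{uv}/\phi_v$. Therefore
\begin{equation}\label{eq:exact}
a_{uv}>0,\qquad\sum_v a_{uv}<1,\qquad d^2a_{uv}a_{vu}=(1-a_{uv})(1-a_{vu}).
\end{equation}
In particular $G$ has a weighting. It is used only in the analysis. A weighting does not bound the number of small trees at a vertex, but it does bound the number of small {\em bridgeless} subgraphs.

\begin{lemma}\label{lem:count}
Let $d\geq2$. Every graph with a weighting has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It has an orientation with all out-degrees at most $d+1$. In particular, any $s$ vertices span at most $(d+1)s$ edges.
\item Let $R$ be a vertex set, let $L\geq8$, and let $j_c$ be the number of neighbours of $c$ in $R$. The sum of $j_c$ over all $c\notin R$ with $L<j_c\leq2(d+1)$ is at most $8d^2|R|/L$.
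\item Each vertex lies in at most $(4d)^m$ connected bridgeless subgraphs with $m$ edges.
\end{enumerate}
\end{lemma}
\noindent
We prove the lemma in Section \ref{sec:rest}.

\paragraph{Why patterns.}
Once its pattern is fixed, the colourings of a block form a single orbit under permutations of the colours. This symmetry cancels every subgraph with a bridge in the expansion of $Z_\pi$, which makes Lemma \ref{lem:count}(iii) applicable. The expansion would diverge in the presence of vertices that strongly prefer to agree. Such vertices are placed in one block, and the Markov chain decides whether they agree.

Several ingredients are classical. The expansion of the chromatic polynomial over bridgeless subgraphs goes back to Nagle \cite{Nag}. Sokal \cite{Sok} combined polymer expansions for colourings with the tree identity of Penrose \cite{Pen}. Jackson and Sokal \cite{JS} proposed counting non-separable subgraphs as a way to avoid the maximum degree. Truncating a cluster expansion to obtain an algorithm follows \cite{PR,HPR}. The new steps are the block construction and the proof that the expansion converges up to the sharp constant.

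\section{Block Creation \& Proof of Theorem \ref{thm:blocks}}\label{sec:blocks}

Call a non-empty family $R$ of blocks {\em dense} if $\ex(R)>(1-\delta)(|R|-1)k\ln k$. A dense family has at least two members.
\medskip

\noindent
${\tt BlockCreation}(G,k,\delta)$\\[-.25cm]
\rule{\textwidth}{1pt}\\
${\tt 1:}$\hspace*{.6cm}{\tt set} $\cB$ to be the partition of $V$ into single vertices\\
${\tt 2:}$\hspace*{.6cm}{\tt while} there is a dense family $R\subseteq\cB$ with $|R|\leq K$ {\tt do}\\
${\tt 3:}$\hspace*{1.2cm}replace the members of $R$ by their union\\
${\tt 4:}$\hspace*{.6cm}{\tt return} $\cB$\\[-.25cm]
\rule{\textwidth}{1pt}
\medskip

\noindent
The running time is $n^{O(K)}$. A merger can create new dense families, so we must show that the blocks stay small. Let
\[
b=\frac{d}{d^2-1},\qquad D(r)=\frac{\sqrt{1+4b^2r^2}-1}{2}.
\]
This function is the diagonal term in the weighted Ihara--Bass formula, see \cite{WF}. We need only that $D$ is convex and increasing, that $D(0)=0$ and $D(1)=1/(d^2-1)$, and that $D(r)(D(r)+1)=b^2r^2$. The equality in \eqref{eq:exact} is equivalent to $(a_{uv}+D(1))(a_{vu}+D(1))=b^2$.

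For adjacent blocks $X,Y$ of any partition, define
\[
a_{XY}=\sum_{u\in X,\ v\in Y,\ uv\in E}\big(a_{uv}+D(1)\big)-D(r_{XY}),\qquad \load(X)=\sum_Ya_{XY}.
\]
For non-adjacent blocks put $a_{XY}=0$. With $r=r_{XY}\geq1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(a_{XY}+D(r))(a_{YX}+D(r))\geq b^2r^2=D(r)(D(r)+1).
\end{equation}
Both factors on the left are positive. Consequently
\begin{equation}\label{eq:pos}
a_{YX}<1\quad\Longrightarrow\quad a_{XY}>0 .
\end{equation}

\begin{definition}
A partition is {\em good} if $a_{XY}>0$ for all adjacent blocks and $\load(X)<1-\delta(|X|-1)$ for every block $X$.
\end{definition}

\noindent
The partition into single vertices is good by \eqref{eq:exact}. In a good partition the loads are non-negative, so all blocks have size at most $K$, and $r_{XY}\leq K^2$.

\begin{lemma}\label{lem:merge}
Merging a dense family, of any size, in a good partition gives a good partition.
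\end{lemma}

\begin{proof}
Let $R$ be dense and let $U$ be its union. For a block $Y\notin R$ adjacent to $U$ we have
\[
a_{UY}=\sum_{X\in R}a_{XY}-s_Y,\qquad a_{YU}=\sum_{X\in R}a_{YX}-s_Y,\qquad
s_Y=D\Big(\sum_{X\in R}r_{XY}\Big)-\sum_{X\in R}D(r_{XY}).
\]
Add up the non-zero numbers $r_{XY}$ one at a time, starting with the smallest. By convexity, $D(x+r)-D(x)-D(r)$ is non-decreasing in $x$. So each term $r$ after the first contributes to $s_Y$ at least
\[
D(1+r)-D(1)-D(r)=(2-o(1))\,r/d^2 .
\]
Here we used $r\leq K^2$ and $D(r)=b^2r^2+O(b^4r^4)$. By \eqref{eq:ex} and \eqref{eq:param},
\[
\sum_Ys_Y\ \geq\ \frac{2-o(1)}{d^2}\,\ex(R)\ \geq\ (1-o(1))\frac{1-\delta}{1-2\delta}(|R|-1)\ \geq\ (1+\delta)(|R|-1).
\]
The weights between members of $R$ are non-negative and do not appear in $\load(U)$. Hence
\[
\load(U)<|R|-\delta(|U|-|R|)-(1+\delta)(|R|-1)=1-\delta(|U|-1).
\]
The other loads do not increase, as $s_Y\geq0$.

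It remains to check positivity. For each neighbour $Y$ of $U$, the weight $a_{YU}$ is at most the old load of $Y$, which is less than $1$. By \eqref{eq:pos}, $a_{UY}>0$ for all these $Y$. It follows that $a_{UY}\leq\load(U)<1$, and \eqref{eq:pos} now gives $a_{YU}>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blocks}}

By Lemma \ref{lem:merge} the final partition is good. The lemma also shows that the union of any dense family has at most $K$ vertices. So the restriction $|R|\leq K$ in line 2 excludes nothing, and (a) holds.

For (b), rewrite \eqref{eq:CS} as $a_{XY}a_{YX}\geq D(r)(1-a_{XY}-a_{YX})$. The left side is positive and $D(r)\geq D(1)$, so the inequality remains true with $D(1)$ in place of $D(r)$. That is the second condition in \eqref{eq:weighting}. The first is the bound on the loads.

For (c), let $r=r_{XY}\geq2$. Since $a_{XY}>0$, the sum of $a_{uv}$ over the edges from $X$ to $Y$ exceeds $D(r)-rD(1)\geq D(2)-2D(1)\geq d^{-2}$. These sums add up, over all $Y$, to at most $|X|\leq K$. \qed

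\begin{proof}[Proof of Corollary \ref{cor:det}]
A family $R$ of at most $K$ single vertices has $\ex(R)\leq\binom{|R|}{2}(k\ln k)/K\leq\frac12(|R|-1)k\ln k$. So nothing is merged. There is then only one vector of patterns, and Theorem \ref{thm:eval} applies to $Z(G)$ itself.
\end{proof}

\section{Convergence \& Rapid Mixing}\label{sec:conv}

From here on, small letters also denote nodes of $\Gamma$. Fix $\pi$. For each node $v$, let $\Omega_v$ be the set of colourings of that block with pattern $\pi_v$. Let the $\sigma_v\in\Omega_v$ be uniform and independent. An edge $uv$ of $\Gamma$ is {\em violated} if some edge of $G$ between the two blocks is monochromatic. Put
\[
z_{uv}=\Pr[uv\text{ is not violated}],\qquad h_{uv}=\mathbf 1\{uv\text{ is not violated}\}/z_{uv}-1 .
\]
Permutations of the colours act transitively on $\Omega_u$. Conditioning on $\sigma_u$ therefore does not change the probability of a violation. We have $1-z_{uv}\leq r_{uv}/k\leq K^2/k$, and
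\begin{equation}\label{eq:h}
\E[h_{uv}\mid\sigma_u]=0,\qquad \E[\,|h_{uv}|\mid\sigma_u]=2(1-z_{uv}),\qquad 0\leq1+h_{uv}\leq z_{uv}^{-1}\leq1+2K^2/k .
\end{equation}
By definition,
\begin{equation}\label{eq:Zpi}
Z_\pi=\prod_v|\Omega_v|\ \prod_{uv\in E(\Gamma)}z_{uv}\ \cdot\ \Xi_\pi,\qquad\text{where}\quad\Xi_\pi=\E\prod_{f\in E(\Gamma)}(1+h_f).
\end{equation}
Expand the last product and split each edge set into connected components. This gives
\begin{equation}\label{eq:polymer}
\Xi_\pi=\sum_{\{S_1,\ldots,S_j\}}\ \prod_{i}W_\pi(S_i),\qquad W_\pi(S)=\sum_{F}\E\prod_{f\in F}h_f .
\end{equation}
The first sum is over families of disjoint node sets of size at least two. The second is over the edge sets $F$ of connected spanning subgraphs of $\Gamma[S]$.

Suppose that $uv$ is a bridge of $F$. Given $\sigma_u$, the expectation of the product over the side of $u$ is invariant under permutations of the colours, and so is constant. The same is true on the side of $v$. Since $\E h_{uv}=0$, the term of $F$ vanishes. Thus $W_\pi(S)=0$ unless $\Gamma[S]$ is connected and bridgeless. We call such sets $S$, with $|S|\geq2$, {\em polymers}.

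The weight $W_\pi(S)$ depends only on the patterns of the nodes in $S$. Let $W^*(S)=\max_\pi|W_\pi(S)|$ and $\alpha=\delta/4$. Our main estimate is the following. It is proved in Section \ref{sec:KP}.

\begin{proposition}\label{prop:KP}
Uniformly in the node $v$, we have $\sum_{S\ni v}W^*(S)\,e^{\alpha|S|}=o(1)$.
\end{proposition}

A {\em cluster} is a tuple $\cC=(S_1,\ldots,S_j)$ of polymers whose intersection graph is connected. Its {\em support} is $\bigcup_iS_i$ and its size is $\|\cC\|=\sum_i|S_i|$. We write $v\in\cC$ if $v$ is in the support. The Ursell coefficient $\varphi(\cC)$ is $1/j!$ times the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of the intersection graph.

We use the theorem of Koteck\'y and Preiss \cite{KP} in the following standard form. {\em Suppose that $\eta>0$ and $y(S)\geq0$ satisfy $\sum_{S\ni v}y(S)e^{\eta|S|}\leq\eta$ for all $v$. Then $\sum_{\cC\ni v}|\varphi(\cC)|\prod_iy(S_i)\leq\eta$ for all $v$. Moreover, for any weights with $|W(S)|\leq y(S)$, the polymer partition function equals $\exp\big(\sum_\cC\varphi(\cC)\prod_iW(S_i)\big)$.}

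By Proposition \ref{prop:KP} we may take $y(S)=W^*(S)e^{\alpha|S|/2}$ and $\eta=\alpha/16$. Writing $\omega(\cC)=|\varphi(\cC)|\prod_iW^*(S_i)$, we obtain
\begin{equation}\label{eq:cluster}
\Xi_\pi=\exp\Big(\sum_\cC\varphi(\cC)\prod_iW_\pi(S_i)\Big),\qquad \sum_{\cC\ni v}\omega(\cC)\,e^{\alpha\|\cC\|/2}\leq\frac{\alpha}{16}.
\end{equation}

\subsection{Computing a transition - Proof of Theorem \ref{thm:eval}}

Positivity of $Z_\pi$ follows from \eqref{eq:Zpi} and \eqref{eq:cluster}. Let $\ell=\lceil(2/\alpha)\ln(n/\zeta)\rceil$. By \eqref{eq:cluster}, the clusters of size greater than $\ell$ contribute at most $\zeta/2$ to $\ln\Xi_\pi$ in absolute value. It suffices to sum the other clusters in time $n^{O(1)}e^{O(\ell)}$, where the implicit constants may depend on $k$.

The support of a cluster is itself a polymer. A polymer with at most $\ell$ nodes is spanned by a connected bridgeless graph with at most $2\ell$ edges: take a spanning tree and, for each tree edge, one further edge that closes a cycle through it. By Lemma \ref{lem:count}(iii) there are $ne^{O(\ell)}$ such graphs.

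We can list them, although the degrees are unbounded. A connected bridgeless graph grows from a single node by adding ears, i.e., paths or cycles that meet the current graph only at their ends. All intermediate graphs are connected and bridgeless. The ears up to a given length can be listed with polynomial delay, by extending a partial ear only when a shortest path computation shows that it can be completed. Every ear that keeps the number of edges at most $2\ell$ produces another graph on our list. So the total work is $n^{O(1)}e^{O(\ell)}$.

Now fix a polymer $U$ with $|U|\leq\ell$. By Lemma \ref{lem:count}(i), brute force computes all $W_\pi(S)$ with $S\subseteq U$ in time $e^{O(\ell)}$. For $U'\subseteq U$, let $\Xi_{U'}(x)$ be the polynomial obtained from \eqref{eq:polymer} by allowing only polymers inside $U'$, with weights $W_\pi(S)x^{|S|}$. A recursion over subsets computes all these polynomials in time $e^{O(\ell)}$. The total contribution of the clusters with support $U$ and size $j$ is the coefficient of $x^j$ in the formal series $\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\ln\Xi_{U'}(x)$. We sum these coefficients over $U$ and $j\leq\ell$. \qed

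\subsection{Rapid mixing - Proof of Theorem \ref{thm:mix}}

The distribution $\nu$ is positive on a product space, so the chain is ergodic. We bound the effect of the pattern at $v$ on the conditional distribution at another node $u$.

The terms of $\ln Z_\pi$ that involve both patterns are $\ln z_{uv}$ and the clusters containing both nodes. If $r_{uv}=1$, then $z_{uv}=1-1/k$ whatever the patterns are. In general $-2K^2/k\leq\ln z_{uv}\leq0$. If two unnormalised log-densities differ pointwise by at most $s$, the distributions are within total variation distance $s$. So the effect is at most $J_{uv}=J'_{uv}+J''_{uv}$, where
\[
J'_{uv}=\frac{2K^2}{k}\,\mathbf 1\{r_{uv}\geq2\},\qquad J''_{uv}=2\sum_{\cC\ni u,v}\omega(\cC),
\]
and the diagonal entries are zero.

The matrix $J''$ is symmetric. By \eqref{eq:cluster} its row sums are at most $2\sum_{\cC\ni u}\|\cC\|\omega(\cC)\leq1/4$. Hence its spectral norm is at most $1/4$.

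The row sums of $J'$ can be large. However, Lemma \ref{lem:count}(i) and Theorem \ref{thm:blocks}(c) give $J'=\frac{2K^2}{k}(Q+Q^{\sf T})$, where the $0/1$ matrix $Q$ has row sums at most $d+1$ and column sums at most $Kd^2$. Therefore
\[
\|J'\|_2\leq\frac{4K^2}{k}\sqrt{Kd^2(d+1)}=o(1),
\]
and $\|J\|_2\leq1/2$.

This is the spectral form of Dobrushin's condition, and we conclude as in \cite{Hay}. Let $N\leq n$ be the number of blocks. Couple two copies of the chain by choosing the same block and coupling the updates optimally. The vector $q_t$ of disagreement probabilities satisfies $q_{t+1}\leq(1-\frac1N)q_t+\frac1NJq_t$ entrywise. Hence $\|q_t\|_1\leq\sqrt N\|q_t\|_2\leq Ne^{-t/(2N)}$. Freezing blocks replaces $J$ by a principal submatrix, whose norm is no larger. \qed

\section{Proof of Proposition \ref{prop:KP}}\label{sec:KP}

We split each polymer into a small skeleton and a set of pendant nodes. Lemma \ref{lem:count}(iii) counts the skeletons, and there we can afford to lose powers of $\ln k$ per node. The pendant nodes must be summed with the sharp constant. For them we use Theorem \ref{thm:blocks}(a).

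\paragraph{Light and heavy nodes.}
Let $S$ be a polymer. Fix a minimum vertex cover $R_0$ of $\Gamma[S]$ and let $\tau=|R_0|\geq2$. Obtain $R$ from $R_0$ by adding every node of $S$ with more than $2(d+1)$ neighbours in $S$. If $j$ nodes are added, Lemma \ref{lem:count}(i) gives $2(d+1)j\leq(d+1)(j+\tau)$. So $|R|\leq2\tau$.

The set $S\setminus R$ is independent. Let $L=\lceil\ln^2k\rceil$. A node of $S\setminus R$ is {\em light} if it has at most $L$ neighbours in $R$, and {\em heavy} otherwise. An edge of $\Gamma[S]$ is {\em light} if it has a light end.

\paragraph{The tree identity.}
Fix once and for all a linear order $\prec$ on $E(\Gamma)$. Order the edges of $\Gamma[S]$ by putting the light edges first and using $\prec$ within each of the two groups. For a spanning tree $T$ of $\Gamma[S]$, let $A(T)$ be the set of non-tree edges that come last on their fundamental cycle. A connected spanning edge set $F$ has minimum spanning tree $T$ exactly when $T\subseteq F\subseteq T\cup A(T)$. Therefore
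\[
W_\pi(S)=\sum_Tw_\pi(T),\qquad w_\pi(T)=\E\Big[\prod_{f\in T}h_f\prod_{f\in A(T)}(1+h_f)\Big].
\]
Call $c\in S\setminus R$ {\em pendant} if it is a leaf of $T$, and let $p(c)\in R$ be its neighbour in $T$. If some pendant node meets no edge of $A(T)$, then $w_\pi(T)=0$ by \eqref{eq:h}. We call $(S,T)$ {\em admissible} if this does not happen. We then fix, for each pendant $c$, a node $u(c)\in R$ with $c\,u(c)\in A(T)$. By the choice of the order:
\begin{enumerate}[label=(O\arabic*)]
\item $c\,p(c)\prec c\,u(c)$;
\item if $c$ is light, the path in $T$ from $p(c)$ to $u(c)$ consists of light edges.
\end{enumerate}
Let $T^\circ$ be the tree left after deleting the pendant nodes. It contains $R$. Its other nodes are pairwise non-adjacent and have degree at least two in it. So $|V(T^\circ)|\leq2|R|-1$.

\begin{lemma}\label{lem:tree}
For admissible $(S,T)$ and every $\pi$,
\[
|w_\pi(T)|\leq\Big(\frac{3K^2}{k}\Big)^{|V(T^\circ)|-1}\prod_{c\text{ pendant}}(1+o(1))\frac{r_{c\,p(c)}}{k}.
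\]
\end{lemma}

\begin{lemma}\label{lem:skeleton}
Let $(S,T)$ be admissible and let $v\in S$. There are a connected bridgeless subgraph $H$ of $\Gamma[S]$ and a partition $\cY$ of $R$ with the following properties, where $s=|V(H)|$ and $g=|R|-|\cY|$.
\begin{enumerate}[label=(\alph*)]
\item $V(H)$ contains $v$ and $V(T^\circ)$. Every non-light edge of $T[V(H)]$ belongs to $H$.
\item $\cY$ is the partition induced on $R$ by the components of some spanning subgraph of $H$.
\item For every light pendant $c\notin V(H)$, the nodes $p(c)$ and $u(c)$ lie in the same class of $\cY$.
\item The number $\xi=2(s-1)-|E(H)|$ satisfies $\xi\geq2g$ and $\xi\geq s/48$.
\end{enumerate}
\end{lemma}
\noindent
These lemmas are proved in Sections \ref{sec:tree} and \ref{sec:skeleton}.

Fix $v$. To each admissible pair $(S,T)$ with $v\in S$ assign the {\em record} $(H,R,\cY,T[V(H)])$ given by Lemma \ref{lem:skeleton}. We sum $\max_\pi|w_\pi(T)|\,e^{\alpha|S|}$ first over the pairs with a given record, and then over records.

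\paragraph{Pairs with a given record.}
Such a pair is determined by the set of pendant nodes $c\notin V(H)$ and their neighbours $p(c)$.

Suppose that $c$ is light and that $p(c)$ lies in the class $Y\in\cY$. By (c) and (O1), $c\,p(c)$ is not the $\prec$-last edge from $c$ to $Y$. By \eqref{eq:ex}, the sum of $r_{cp}$ over all choices $(c,p)$ of this kind is therefore at most
\[
\sum_{Y\in\cY}\ex(Y)\leq(1-\delta)\,g\,k\ln k .
\]
For heavy $c$, Lemma \ref{lem:count}(ii) bounds the corresponding sum by $8K^2d^2|R|/L=o(1)\,ks$.

Apply Lemma \ref{lem:tree}, bounding the factor of each pendant node inside $H$ by $3K^2/k$. Then use $\prod(1+x_c)\leq\exp(\sum x_c)$ for the nodes outside $H$. The pairs with the given record contribute at most
\begin{equation}\label{eq:record}
\Big(\frac{3K^2}{k}\Big)^{s-1}e^{\alpha s}\exp\Big((1+o(1))e^{\alpha}(1-\delta)\,g\ln k+o(1)s\Big)\ \leq\ C_1^{\,s}\,k^{-(s-1)}\,k^{(1-\delta/2)\xi/2}.
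\end{equation}
The inequality uses $e^{\delta/4}(1-\delta)<1-\delta/2$ and $g\leq\xi/2$.

\paragraph{The number of records.}
Fix $s$ and $\xi$. Since $k\leq d^2\leq2k\ln k$, Lemma \ref{lem:count}(iii) bounds the number of graphs $H$ by
\[
(4d)^{2(s-1)-\xi}\leq(32\,k\ln k)^{s-1}\,k^{-\xi/2}.
\]
Given $H$, there are at most $2^s$ choices for $R$. As $H$ has at most $2s$ edges, (b) leaves at most $4^s$ choices for $\cY$, and (a) leaves at most $4^s$ choices for the non-light edges of $T[V(H)]$. Each light edge of this tree joins $R$ to a node of $V(H)\setminus R$ that has at most $L$ neighbours in $R$. So the light edges are at most $s$ out of at most $Ls$ candidates, which gives at most $(eL)^s$ choices.

Multiply these bounds by \eqref{eq:record}. The records with parameters $s,\xi$ contribute at most
\[
(C_2\ln^3k)^s\,k^{-\delta\xi/4}\leq\big(C_2\,k^{-\delta/192}\ln^3k\big)^s .
\]
For each $s\geq3$ there are at most $2s$ values of $\xi$. The total is $o(1)$, as required. \qed

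\subsection{Proof of Lemma \ref{lem:tree}}\label{sec:tree}

Condition on the colourings of the nodes of $T^\circ$. The pendant nodes are pairwise non-adjacent, so we can integrate them separately. Fix a pendant node $c$ and let $p=p(c)$. Let $\cal V$ be the event that $cp$ is violated, and let $\cal A$ be the event that no edge of $A(T)$ at $c$ is violated. Put $y=\Pr[{\cal V}]=1-z_{cp}\leq r_{cp}/k$. Then $h_{cp}=(y-\mathbf 1_{\cal V})/z_{cp}$, and the factor contributed by $c$ is
\[
\frac{y\Pr[{\cal A}]-\Pr[{\cal V}\cap{\cal A}]}{z_{cp}\prod_{cu\in A(T)}z_{cu}} .
\]
Both terms of the numerator lie in $[0,y]$. The denominator is at least $(1-K^2/k)^{2(d+1)}=1-o(1)$. So the factor has absolute value at most $(1+o(1))r_{cp}/k$.

By \eqref{eq:h} and Lemma \ref{lem:count}(i), the product of the remaining factors $1+h_f$ is at most
\[
(1+2K^2/k)^{(d+1)|V(T^\circ)|}\leq(3/2)^{|V(T^\circ)|-1}.
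\]
Finally, removing the leaves of $T^\circ$ one at a time and using \eqref{eq:h} gives $\E\prod_{f\in T^\circ}|h_f|\leq(2K^2/k)^{|V(T^\circ)|-1}$. \qed

\subsection{Proof of Lemma \ref{lem:skeleton}}\label{sec:skeleton}

\paragraph{The partition.}
Let $P$ be the multigraph on $R$ with one edge $p(c)u(c)$ for each light pendant node $c$. Let $\cY$ consist of the components that remain when the bridges of $P$ are deleted. Take a maximal spanning forest $\Phi$ of $P$. It consists of all bridges of $P$ and a spanning tree of each class. In particular, exactly $g$ of its edges are not bridges of $P$. Replace each edge of $\Phi$ by its path $p(c),c,u(c)$. This gives a forest $\Phi'$ in $\Gamma[S]$.

\paragraph{A new spanning tree.}
The union of $\Phi'$ and the non-light edges of $T^\circ$ is acyclic. To see this, contract the components formed by the light edges of $T^\circ$. By (O2), each path $p(c),c,u(c)$ of $\Phi'$ has both ends in one such component, while the non-light edges become the edges of a tree. So no cycle of the union uses a non-light edge, and $\Phi'$ has no cycle by itself.

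Extend this union, using edges of $T^\circ$, to a tree $T'$ on $V'=V(T^\circ)\cup V(\Phi')$. We have $|V'|\leq3|R|\leq6\tau$. Each $c\in S\setminus V'$ is pendant. Attach it to $p(c)$, to obtain a spanning tree $T''$ of $\Gamma[S]$.

For a set $F$ of edges of $\Gamma[S]$ outside $T''$, let $\cov(F)$ be the set of edges of $T''$ on their fundamental cycles. We say that $F$ {\em covers} these edges. Define
\[
\xi_0=\max_F\big(|\cov(F)|-|F|\big).
\]

\paragraph{We have $\xi_0\geq2g$.}
Let $F$ consist of the edges $c\,u(c)$ for the light nodes $c\in S\setminus V'$. Such an edge covers $c\,p(c)$ and the path of $\Phi'$ from $p(c)$ to $u(c)$. Each edge of $\Phi$ that is not a bridge of $P$ lies on the fundamental cycle of some edge of $P\setminus\Phi$. So both of its halves in $\Phi'$ are covered. Hence $|\cov(F)|\geq|F|+2g$.

\paragraph{We have $\xi_0\geq\tau/4$.}
Start with $F$ empty, and keep adding edges that cover at least two new tree edges. At the end $|\cov(F)|-|F|\geq|\cov(F)|/2$. It suffices to show that the ends of the covered edges form a vertex cover of $\Gamma[S]$, since then $|\cov(F)|\geq\tau/2$.

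The tree path of a non-tree edge has at least two edges, because $\Gamma$ is simple, and at most one of them is uncovered. So its first or last edge is covered, and the non-tree edge meets a covered edge. An uncovered tree edge lies on one of these paths, because $\Gamma[S]$ is bridgeless. So it also meets a covered edge.

\paragraph{The skeleton.}
Take a set $F$ that attains $\xi_0$, and enlarge it by one covering edge for each uncovered tree edge. The graph $H^+=T''\cup F$ is connected and bridgeless, and has at most $2(|S|-1)-\xi_0$ edges.

For each edge of $T'$ choose an edge of $F$ that covers it. Since $S\setminus V'$ is independent, the chosen edge has at most one end outside $V'$. Let $H$ be the subgraph of $H^+$ induced by $V'$, these ends, and $v$. Then $s\leq2|V'|\leq12\tau$.

Every edge of $T'$ lies on a cycle of $H$. Every node of $S\setminus V'$ has at least two neighbours in $H^+$, all of them in $V'$. It follows that $H$ is connected and bridgeless. It also follows that each node deleted from $H^+$ removed at least two edges of its own. Hence $|E(H)|\leq2(s-1)-\xi_0$, which gives (d).

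A non-light edge of $T[V(H)]$ either lies in $T^\circ$ or attaches a heavy pendant node. In both cases it belongs to $T''$, which gives (a). The subdivided spanning trees of the classes lie in $T'\subseteq H$, which gives (b). A light pendant node outside $H$ corresponds to an edge of $P\setminus\Phi$. That edge is not a bridge of $P$, which gives (c). \qed

\section{Proof of the hard side of Theorem \ref{thm:main}}\label{sec:hard}

In this section $d^2\geq(2+\epsilon)k\ln k$ and $\eta=\epsilon/20$. We use ordered ferromagnetic Potts systems as gadgets, an idea familiar from \cite{GSVY}. Two known facts are needed.

\begin{itemize}
\item There is an absolute constant $c_0>0$ with the following property \cite{GS}. For every $k\geq3$ and $\gamma=c_0/k$, it is NP-hard to distinguish $k$-colourable graphs from graphs in which every assignment of $k$ colours makes at least a $\gamma$ fraction of the edges monochromatic.
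\item There is $\Delta_0=\Delta_0(\eta)$ such that, for every $s$, one can construct in polynomial time a $\Delta_0$-regular multigraph on $s$ vertices whose second eigenvalue is at most $\eta\Delta_0$. Loops are allowed, and powers of any explicit expander family will do \cite[Chapter 21]{AB}. In such a graph, at least $(1-\eta)\Delta_0|U|(1-|U|/s)$ edges leave each set $U$.
\end{itemize}

\paragraph{The construction.}
Let $G_0$ be an instance of the first problem, with $n_0$ vertices, none of them isolated. Replace each edge by $k^2$ parallel copies. Then replace each vertex by a {\em cloud} with one {\em hub} for each incident copy. The copies now form a perfect matching on the $N\geq k^2n_0$ hubs. Place an expander as above on each cloud. Finally, discard its loops and replace each of its other edges by
\[
t=\lceil(2+\epsilon/2)\,k\ln k/\Delta_0\rceil
\]
paths of length two, with new middle vertices. The resulting graph $G$ is simple and has $n\leq(1+t\Delta_0)N$ vertices.

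Give a directed edge the value $d$ if it enters a hub, and the value $1$ otherwise. The non-backtracking continuations of an edge entering a hub have total value at most $t\Delta_0+d\leq d^2$. An edge entering a middle vertex has one continuation, of value $d$. So each step multiplies the total value by at most $d$, and $G\in\cG_d$.

\paragraph{The number of colourings.}
Let $n_1$ be the number of middle vertices. Then $Z(G)/(k-1)^{n_1}$ is the total weight of the hub colourings that are proper on the matching, where each bichromatic expander edge contributes a factor $(\frac{k-2}{k-1})^t\leq e^{-t/k}$ to the weight.

Consider a colouring of one cloud of size $s$, with colour classes $U_1,\ldots,U_k$. Choose a most frequent colour, and call the $x$ hubs of other colours {\em deviant}. We have
\[
s-\sum_i|U_i|^2/s\ \geq\ \max\{x,\ 2x(1-x/s)\},
\]
and the number of bichromatic expander edges is at least $(1-\eta)\Delta_0/2$ times the left side. Since $(1+\epsilon/4)(1-\eta)\geq1+3\eta$, the weight of the cloud is at most $k^{-(1+3\eta)x}$. If $x\leq\eta s$, it is at most $k^{-(2+2\eta)x}$.

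At most $k\binom sx k^x$ colourings of the cloud have $x$ deviant hubs, and $\binom sx\leq(e/\eta)^x$ for $x>\eta s$. So the sum of $k^{\eta x}$ times the weight, over all colourings of the cloud, is at most
\[
k\Big[(1+k^{-1-\eta})^s+\sum_{x\geq1}\big(e\,k^{-2\eta}/\eta\big)^x\Big]\leq2k\exp\big(s\,k^{-1-\eta}\big).
\]
Multiply over the clouds. The hub colourings with at least $\gamma N/2$ deviant hubs in all have total weight at most
\begin{equation}\label{eq:dev}
(2k)^{n_0}\exp\big(Nk^{-1-\eta}\big)\,k^{-\eta\gamma N/2}\leq e^{-N/k}.
\end{equation}
The last inequality holds for large $k$, because $n_0\leq N/k^2$ and $\gamma=c_0/k$.

If $G_0$ is $k$-colourable, then a colouring with monochromatic clouds gives $Z(G)\geq(k-1)^{n_1}$. In the other case, for every hub colouring, at least $\gamma N/2$ matching edges join clouds with the same chosen colour. In a proper colouring each of these edges has a deviant end. So \eqref{eq:dev} gives $Z(G)\leq e^{-N/k}(k-1)^{n_1}$. The gap is exponential in $n$, which proves the statement on counting.

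For sampling, accept $G_0$ if the sampler returns a proper colouring of $G$ with fewer than $\gamma N/2$ deviant hubs. In the first case this has probability at least $3/4-e^{-N/k}$, by \eqref{eq:dev}. In the second case it is impossible. So a sampler would imply NP${}={}$RP. \qed

\section{Remaining Proofs}\label{sec:rest}

\subsection{Proof of Lemma \ref{lem:count}, parts (i) and (ii)}

Write $o_{uv}=a_{uv}/(1-a_{uv})$. The edge condition in \eqref{eq:weighting} says that $o_{uv}o_{vu}\geq d^{-2}$.

Each edge $uv$ thus has an end $u$ with $o_{uv}\geq1/d$, that is, $a_{uv}\geq1/(d+1)$. Orient the edge away from that end. This proves (i).

For (ii), let $c$ have $j$ neighbours in $R$, where $8\leq j\leq2(d+1)$. At least $j/2$ of these neighbours $u$ have $a_{cu}\leq2/j$. For them $o_{uc}\geq y$, where $y=(j-2)/(2d^2)\leq1/d$. So $a_{uc}\geq y/(1+y)\geq j/(4d^2)$. The weights leaving $R$ add up to at most $|R|$. Hence $\sum_cj_c^2\leq8d^2|R|$, where the sum is over the vertices in (ii). As $j_c>L$, the claim follows. \qed

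\subsection{Proof of Lemma \ref{lem:count}, part (iii)}

For each non-isolated vertex $u$ choose a neighbour $u^*$ that maximises $a_{uu^*}$. Put $\beta_{uu^*}=1$, and $\beta_{uv}=a_{uv}/(1-a_{uu^*})$ for the other neighbours $v$. Then $\sum_v\beta_{uv}\leq2$. For $v\neq u^*$ we have
\[
o_{uv}\leq\beta_{uv}\qquad\text{and}\qquad o_{uu^*}\,o_{uv}=\frac{a_{uu^*}}{1-a_{uv}}\,\beta_{uv}\leq\beta_{uu^*}\beta_{uv}.
\]
So $\prod_{v\in U}\beta_{uv}\geq\prod_{v\in U}o_{uv}$ for every set $U$ of at least two neighbours of $u$.

Let $H$ be connected and bridgeless, with $m\geq1$ edges. Its minimum degree is at least two. Hence
\[
\prod_{uv\in E(H)}\beta_{uv}\beta_{vu}\geq d^{-2m}.
\]
By Robbins' theorem \cite{Rob}, $H$ has a strongly connected orientation. The reverse orientation is strongly connected too. Define the value of an orientation as the product of $\beta_{uv}$ over its arcs $u\to v$. One of the two orientations has value at least $d^{-m}$.

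It remains to show that the strongly connected oriented subgraphs with $m$ arcs that contain a given vertex have total value at most $4^m$. Explore such a subgraph breadth first from that vertex. It is determined by the successive sets of out-neighbours. Their sizes are positive and add up to $m$, which leaves fewer than $2^m$ sequences of sizes. At a step of size $j$ at a vertex $u$, the possible sets have total value at most $(\sum_v\beta_{uv})^j\leq2^j$. So each sequence of sizes contributes at most $2^m$. \qed

\end{document}
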